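\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\tR}{\tilde R}
\newcommand{\tS}{\tilde S}
\newcommand{\tD}{\tilde D}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Sine}{\mathrm{Sine}}
\begin{document}

\title{Boundary Conditions in Chaotic Photodissociation:\\
Random Matrix Statistics from the Independence of Resonance Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a stationary ergodic $R$-function whose reduced widths are identically distributed, have finite variance, and are independent of each other and of the levels. We prove that if this also holds for one other boundary condition, then either the levels are equally spaced and the widths equal, or the widths follow a $\chi^2$ law with $\beta$ degrees of freedom and the levels form the $\Sine_\beta$ process, for some $\beta>0$. Neither distribution is assumed in advance. For decay and dipole amplitudes with random signs (phases), the same hypothesis in two decay channels leaves only GOE (GUE) level statistics with Gaussian amplitudes. This is the model on which the statistical theory of photodissociation cross sections rests.
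\end{abstract}
\maketitle

Above its dissociation threshold a polyatomic molecule often absorbs light in an irregular pattern of overlapping resonances. Fyodorov and Alhassid \cite{FA} calculated the autocorrelation function and the distribution of the total cross section in this regime. They followed the usual scheme of statistical scattering theory \cite{VWZ}. An artificial boundary condition closes off an interaction region \cite{WE}, and the Hamiltonian of that region is replaced by a matrix from the Gaussian orthogonal or unitary ensemble (GOE or GUE). This replacement is a hypothesis, and it makes three assertions. The levels obey Wigner--Dyson statistics. The decay and dipole amplitudes are Gaussian, which gives the Porter--Thomas law \cite{PT}. Finally, the amplitudes of different levels are independent of each other and of the levels.

The boundary condition is arbitrary. The levels and amplitudes depend on it, while the cross section does not. A statistical hypothesis about the molecule should therefore survive a change of boundary condition. This consistency problem goes back to Wigner's work on statistical $R$-functions \cite{Wigner}. Bertram and Cook \cite{BC} argued that if spacings and widths are uncorrelated for one boundary condition, they must be correlated for others. The random matrix models are now known to be exceptions. For every Dyson index $\beta$ they are invariant, as follows from the work of Killip and Nenciu \cite{KN}, Najnudel and Vir\'ag \cite{NV}, and Valk\'o and Vir\'ag \cite{VVPalm}. As far as we know, it has remained open which other exceptions exist.

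Here we show that, for stationary ergodic spectra with widths of finite variance, the equally spaced spectrum is the only other one. Apart from that case, the third assertion above, made for just two boundary conditions, implies the first two. The result is in the spirit of the characterizations of the gamma and normal laws by independence \cite{Lukacs}. It differs from the classical derivation of the GOE \cite{PR}, which postulates independent matrix elements and invariance under all changes of basis. It also differs from the recent characterizations of $\Sine_\beta$ by Gibbs or loop equations \cite{Assiotis,CL,BH}, which take the logarithmic repulsion as given. We derive that repulsion, and use one of these characterizations as the last step.

Let $H_{in}$ be the closed Hamiltonian, with levels $x_j$ and eigenvectors $|j\rangle$. Let $W_1,\dots,W_M$ be the vectors that couple it to the $M$ open channels, and let $W_0=\hat\mu|g\rangle$ be the dipole operator applied to the ground state. The amplitudes $\xi_{ja}=\langle W_a|j\rangle$ form vectors $\xi_j$ and define the matrix
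\[
\bR_{ab}(z)=\langle W_a|(H_{in}-z)^{-1}|W_b\rangle=\sum_j\frac{\xi_{ja}\bar\xi_{jb}}{x_j-z},\qquad a,b=0,\dots,M .
\]
With ${\cal H}_{eff}=H_{in}-i\pi\sum_{c\ge1}|W_c\rangle\langle W_c|$, the cross section of Ref.~\cite{FA} is
\begin{equation}\label{sigma}
\sigma(E)\propto\im\langle W_0|({\cal H}_{eff}-E)^{-1}|W_0\rangle=\im\big[(1-i\pi\bR(E)P)^{-1}\bR(E)\big]_{00},
\end{equation}
where $P$ projects on the indices $1,\dots,M$. A change of boundary condition in channel $c$ adds $-B|W_c\rangle\langle W_c|$ to $H_{in}$, with $B$ real, and subtracts the same term from the coupling. It leaves ${\cal H}_{eff}$ unchanged and replaces $\bR$ by
\begin{equation}\label{change}
\bR^{(c)}=\bR+\frac{B\,\bR\, e_ce_c^\dagger\,\bR}{1-B\bR_{cc}} .
\end{equation}
In particular, the element $R=\bR_{cc}$ becomes $R_B=R/(1-BR)$. In this scalar formula we also allow $B=\infty$, with $R_\infty=-1/R$.

We work on the scale of the level spacing, where the spectrum is infinite. An \emph{$R$-function} is a meromorphic function that is real on $\R$ and maps the open upper half-plane into itself. It has the form
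\begin{equation}\label{herg}
R(z)=c_0+c_1z+\sum_jw_j\Big(\frac1{x_j-z}-\frac{x_j}{1+x_j^2}\Big),\qquad c_1\ge0,
\end{equation}
with real \emph{levels} $x_j$ and (reduced) \emph{widths} $w_j>0$. A random $R$-function is \emph{stationary} if its law is invariant under real translations of $z$, and \emph{ergodic} if invariant events have probability $0$ or $1$. We say that it has \emph{independent widths} if, given the levels, the $w_j$ are independent with a fixed common law of finite variance. We write $\Sine_\beta$ for the bulk limit of the Gaussian $\beta$-ensemble \cite{VV}. The values $\beta=1,2$ give the local level statistics of the GOE and GUE.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $R$ be a stationary ergodic $R$-function. Suppose that $R$ has independent widths, and so does $R_B$ for one value $B\ne0$. Then the level density is finite. In units where it equals one, one of the following holds for both $R$ and $R_B$.}

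(i) \emph{The levels are a uniformly shifted copy of $\mathbb Z$, and all widths are equal.}

(ii) \emph{For some $\beta\in(0,\infty)$, the same for $R$ and $R_B$, the levels form the $\Sine_\beta$ process and the widths have density proportional to $w^{\beta/2-1}e^{-\beta w/2m}$, where $m$ is their mean.}
\medskip

The two width laws are not assumed to have densities or to be related, and nothing further is assumed about the levels. The converse is known. A stationary $R$-function of type (ii) with independent widths keeps this form, with the same $\beta$, for every $B$ (see \cite[Prop.~3 and Lemma~17]{VVPalm} and \cite[Thm.~9]{NV}). For type (i) this is the addition formula for the tangent. So the list cannot be shortened. All other models with independent widths lose that property under every change of boundary condition. Examples are Poisson levels with any width law, and GOE levels with any law other than that of Porter and Thomas.

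A single channel does not determine $\beta$, but a second one does. Let $\F=\R$ if time reversal is preserved and $\F=\C$ if it is broken. An \emph{$R$-matrix} is a meromorphic matrix function, Hermitian over $\F$ on the real axis and with $\im\bR\ge0$ above it, that has poles $x_j$ with rank-one residues $-\xi_j\xi_j^\dagger$, $\xi_j\in\F^{M+1}$. We give each $\xi_j$ an independent uniform overall sign or phase. The matrix has \emph{independent amplitudes} if, given the levels, the $\xi_j$ are independent with a fixed common law and $\E|\xi_j|^4<\infty$. It has \emph{random phases} if this law is unchanged when any one component is multiplied by a unimodular element of $\F$.

\medskip\noindent\textbf{Theorem 2.} \emph{Let $\bR$ be a stationary ergodic $R$-matrix with independent amplitudes and random phases, whose amplitudes $\xi_{ja}$ are almost surely nonzero.}

(a) \emph{Suppose that $\bR^{(1)}$ has independent amplitudes for one real $B\neq0$. Then the components of $\xi_j$ are independent, and all except possibly $\xi_{j1}$ are centered Gaussians (circular if $\F=\C$).}

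(b) \emph{Suppose also that $M\ge2$ and that $\bR^{(2)}$ has independent amplitudes for one real $B\neq0$. Then $\xi_{j1}$ is Gaussian too. The levels, at unit density, form $\Sine_1$ if $\F=\R$ and $\Sine_2$ if $\F=\C$.}
\medskip

By Eq.~(\ref{matrix}) below, $\bR$ is determined by its levels, its amplitudes and a constant Hermitian matrix $K$. In case (b) the law of the whole random function $\sigma(E)$ is therefore fixed by $\F$, $K$ and the variances of the amplitudes. Off-diagonal elements of $K$ describe direct processes. For $K=0$ one has the local limit, at the band center, of the model of Ref.~\cite{FA} (see \cite{AW} for limits of this kind). That model has thus been obtained without introducing a matrix ensemble.

\bigskip

We turn to the proof of Theorem 1. Its main idea is that the widths of distant levels add a small random constant to $R$, and so produce an infinitesimal change of boundary condition for $R_B$. Computing the response to them in two ways gives an identity that determines both distributions. Below, $\|\cdot\|$ is the $L^2$ norm of a random variable, and $C$ denotes constants that do not depend on $L$ or $j$. We first separate the contributions of levels and widths.

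\medskip\noindent\textbf{Lemma 1.} \emph{Let $R$ be stationary and ergodic, with independent widths of mean $m$ and variance $s^2$. Its level density is finite and positive; take it to be one. There is a real constant $a$ such that, almost surely, $R(iL)\to a+i\pi m$ as $L\to\infty$, and}
\begin{equation}\label{dec}
R=a+mS+D,\qquad D(z)=\sum_j\frac{w_j-m}{x_j-z},\qquad
S(z)=i\pi+\lim_{n\to\infty}\sum_j\Big(\frac1{x_j-z}-\frac1{x_j-2^ni}\Big).
\end{equation}
\emph{Here $S$ is an $R$-function with unit widths that depends only on the levels $x=(x_j)$. Moreover}
\begin{equation}\label{varD}
\E[D(iL)\,|\,x]=0,\qquad \E\big[|D(iL)|^2\,\big|\,x\big]=\frac{s^2\im S(iL)}L,\qquad \|D(iL)\|^2=\frac{\pi s^2}L .
\end{equation}

\noindent\emph{Proof.} The bounded analytic function $u=(R-i)/(R+i)$ is the Poisson integral of its stationary boundary values. The Poisson kernel is a mixture of uniform laws on symmetric intervals, so the ergodic theorem gives $u(iL)\to\E u(i)$, a point of the open unit disc. Hence $R(iL)$ tends to a constant $a+ib$ with $b>0$, and $c_1=0$ in (\ref{herg}). The ergodic theorem also shows that $\im R(iL)=\sum_jw_jL/(x_j^2+L^2)$ tends to $\pi m$ times the level density. So the density is finite and positive, and $b=\pi m$ in our units. In the same way $\sum_jL/(x_j^2+L^2)\to\pi$.

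Given $x$, the series $D$ has independent centered terms with summable variances, so it converges almost surely and in $L^2$. We have $\E|D(iL)|^2=\pi s^2/L$, whence $D(2^ni)\to0$ almost surely. Now let $n\to\infty$ in
\[
R(z)-R(2^ni)=m\sum_j\Big(\frac1{x_j-z}-\frac1{x_j-2^ni}\Big)+D(z)-D(2^ni).
\]
This gives (\ref{dec}), with $\im S(z)=\sum_j\im z/|x_j-z|^2$, and (\ref{varD}) follows. $\square$
\medskip

For finite $B$ we have $R_B=-1/B-B^{-2}(R-1/B)^{-1}$. Adding a real constant to an $R$-function, or multiplying it by a positive one, does not affect the hypotheses or the conclusion. We may therefore assume that the two functions are
\begin{equation}\label{pair}
R=\alpha+S+D,\qquad \tR=-A/R=-\alpha+\tS+\tD,\qquad A=\alpha^2+\pi^2,
\end{equation}
with $\alpha$ real. We denote the levels and widths of $\tR$ by $y_k$ and $v_k$. The $y_k$ are the zeros of $R$ and interlace with the $x_j$, so they also have density one. Both $w_j$ and $v_k$ have mean one, and their variances are $s^2$ and $\tilde s^2$. The situation is symmetric under $R\leftrightarrow\tR$, $\alpha\to-\alpha$.

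Label the zeros so that $x_j<y_j<x_{j+1}$. On the real axis $\arg R$ equals $\pi$ on the intervals $(x_j,y_j)$ and $0$ elsewhere. The integral representation of $\log R$ then gives $R'/R=\sum_j[(x_j-z)^{-1}-(y_j-z)^{-1}]$. Also $|R'|\le\im R/\im z$ by (\ref{herg}). Comparing with (\ref{dec}), we obtain
\begin{equation}\label{r}
r:=\tS-S=-R'/R=\tR'/\tR,\qquad |r(z)|\le1/\im z .
\end{equation}

The hypothesis already forces the spectrum to be rigid.

\medskip\noindent\textbf{Lemma 2.} \emph{For $L\ge1$,}
\begin{equation}\label{rigid}
\|R(iL)-\alpha-i\pi\|\le CL^{-1/2},\qquad\|S(iL)-i\pi\|\le CL^{-1},
\end{equation}
\emph{and likewise for $\tR$ and $\tS$. Moreover $s=\tilde s$. For either set of levels, the number of levels in an interval $I$ has variance at most $C\log(2+|I|)$.}

\medskip\noindent\emph{Proof.} Evaluate all functions at $iL$, and put $Z=S-i\pi$ and $\tilde Z=Z+r$. Expanding $R\tR=-A$ gives
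\begin{equation}\label{quad}
S^2+\pi^2=-D(S-\alpha)-\tD(\tS+\alpha)-D\tD-r\,(S+\alpha+D-\tD).
\end{equation}
Since $\im S>0$, we have $|S+i\pi|\ge\max(\pi,|Z|)$. With $Y=|D|+|\tD|+1/L$, Eq.~(\ref{quad}) implies $|Z|(1+|Z|)\le C(1+|Z|)Y+CY^2$. Hence $|Z|\le CY$. By (\ref{varD}), $\|Z\|$ and $\|\tilde Z\|$ are $O(L^{-1/2})$, which proves the first bound in (\ref{rigid}) for $R$ and $\tR$.

Let $L\ge2$. By stationarity and Cauchy's formula on a circle of radius $L/2$, the norms $\|R'\|$, $\|\tR'\|$ and $\|S'\|$ are $O(L^{-3/2})$. One of $|R|$ and $|\tR|$ is at least $\sqrt A$, so (\ref{r}) gives $\|r\|\le CL^{-3/2}$.

We now treat (\ref{quad}) as one treats a loop equation in proofs of the local law \cite{BMP}. Put $\Theta(S)=\overline{(S-i\pi)}/(S+i\pi)$. On the upper half-plane $\Theta$ is Lipschitz, $|\Theta|\le1$, and $|\Theta(S)|(1+|S|)\le C|Z|$. Multiply (\ref{quad}) by $\Theta(S)$ and take expectations. The left side becomes $\|Z\|^2$. The four terms on the right are bounded as follows.

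The first term vanishes on conditioning on $x$. The second would vanish, on conditioning on $y$, if $\Theta(S)$ were replaced by $\Theta(\tS)$. It is therefore at most
\[
C\,\E\big[|r||\tD|(1+|\tilde Z|)\big]\le C\|r\|\|\tD\|+CL^{-1}\|\tD\|\|\tilde Z\|\le CL^{-2}.
\]
For the third we use $|D\tD|\le|D|^2+|\tD|^2$. By (\ref{varD}), $\E[|\Theta(S)||D|^2]\le C\|Z\|/L$. Replacing $\Theta(S)$ by $\Theta(\tS)+O(1/L)$ gives $\E[|\Theta(S)||\tD|^2]\le C\|Z\|/L+CL^{-2}$. The fourth term is at most $C\|Z\|/L+\|r\|(\|D\|+\|\tD\|)$. Altogether $\|Z\|^2\le C\|Z\|/L+CL^{-2}$, which proves the second bound in (\ref{rigid}). The bound for $\tS$ follows from (\ref{r}).

Returning to (\ref{quad}), we now see that
\[
\sqrt L\,\big[(i\pi-\alpha)D+(i\pi+\alpha)\tD\big]\to0\quad\text{in }L^1 .
\]
The coefficients $\sqrt L/(x_j-iL)$ of $\sqrt LD$ are uniformly small. Their squared moduli sum to $\im S\to\pi$, and their squares sum to $LS'\to0$ in probability. By the Lindeberg theorem, applied given $x$, $\sqrt LD$ converges in law to a circular Gaussian of variance $\pi s^2$. The same holds for $\sqrt L\tD$, with variance $\pi\tilde s^2$. Since $|i\pi-\alpha|=|i\pi+\alpha|$, we get $s=\tilde s$.

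Finally, $\im S(i)\in L^2$, so the level counts have second moments. Let $\Sigma$ be their spectral measure, normalized by $\mathrm{Var}\sum_jh(x_j)=\int|\hat h|^2d\Sigma$. Taking $h(u)=L/(u^2+L^2)$, we find $\pi^2\int e^{-2L|k|}\Sigma(dk)\le CL^{-2}$. So $\Sigma([-\epsilon,\epsilon])\le C\epsilon^2$ for $\epsilon\le1$. As for any such spectral measure, $\int_{|k|>1}k^{-2}\Sigma(dk)<\infty$. The number variance is therefore at most $\int\min(|I|^2,4k^{-2})\Sigma(dk)\le C\log(2+|I|)$. $\square$
\medskip

We next define local observables of $\tR$. For a level $t$ of $\tR$ with width $v$, put $Q(z)=\tR(z)-v/(t-z)$. Fix a compact interval $J$ and consider
\begin{equation}\label{F}
F=\sum_tf(v)H,\qquad H=\varphi(t)\,\chi(Q(i))\,G,\qquad
G=\Phi\Big({\sum_l}'\psi_1(y_l),\dots,{\sum_l}'\psi_n(y_l)\Big).
\end{equation}
The prime omits the level $t$. The real functions $f$, $\varphi$, $\chi$ and $\psi_1,\dots,\psi_n$ are smooth, with compact supports in $(0,\infty)$, the interior of $J$, $\C$ and $\R$, respectively. The function $\Phi$ is smooth and bounded, with bounded gradient. We require that $\E f(v)=0$, and that $G=0$ whenever a level other than $t$ lies in $J$.

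At most one term of $F$ is nonzero, and we drop the sum from the notation. When $J$ contains exactly one level, $v$ is independent of the levels $y$ and the other widths, while $H$ and $Q$ are functions of these. Functions $G$ of this kind generate all events concerning the other levels, on the event that none of them lies in $J$. To see this, include a factor that cuts off $\sum'\psi(y_l)$, and let $\psi$ decrease to the indicator of $J$.

Suppose that $\tR$ varies with a parameter according to $\partial\tR=p\tR^2$, where $p(z)$ is real on the real axis and analytic near $i$ and near the supports of $\varphi,\psi_1,\dots,\psi_n$. Comparing poles gives, for the levels in those supports,
\begin{equation}\label{flow}
\partial y_l=-p(y_l)v_l,\qquad \partial v=2p(t)vQ(t)-p'(t)v^2,\qquad
\partial Q(i)=p(i)\tR(i)^2-\frac{\partial v}{t-i}+\frac{v\,\partial t}{(t-i)^2}.
\end{equation}
Let $\cL F$ be the resulting derivative of $F$ when $p\equiv1$. This is an infinitesimal change of boundary condition for $\tR$. Explicitly,
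\begin{equation}\label{LF}
\cL F=2vf'(v)Q(t)H+f(v)(H_0+vH_1),\qquad
H_1=-\varphi'(t)\chi(Q(i))G+\varphi(t)G\,d\chi\Big[2\,\frac{Q(i)-Q(t)}{t-i}\Big].
\end{equation}
Here $d\chi$ is the differential of $\chi$ at $Q(i)$. Neither $H_0$ nor $H_1$ depends on $v$, and we will not need the form of $H_0$.

On the support of $F$ the quantities $t$, $v$ and $Q(i)$ are bounded. Hence so are $\tR(i)$ and $\sum_lv_l/(1+y_l^2)\le\im\tR(i)$. The other levels stay a fixed distance from $t$, so (\ref{herg}) gives
\begin{equation}\label{Qt}
|Q(t)|\le C|Q(i)| .
\end{equation}
In particular $F$ and $\cL F$ are bounded, uniformly over all $R$-functions.

\medskip\noindent\textbf{Lemma 3.} \emph{For every such $F$,}
\begin{equation}\label{key}
s^2\,\E[\cL F]=-2\alpha\,\E[vF].
\end{equation}

\noindent\emph{Proof.} We compute the limit of $L\,\E[F\re D(iL)]$ as $L\to\infty$ in two ways.

We first use the independence of the $w_j$. With $a_j=\E[F(w_j-1)\,|\,x]$,
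\begin{equation}\label{first}
L\,\E[F\re D(iL)\,|\,x]=\sum_jx_ja_j\,\frac{L}{x_j^2+L^2}.
\end{equation}
For $\delta>-w_j$, let $F_j(\delta)$ and $\cL F_j(\delta)$ be the values of $F$ and $\cL F$ when $R$ is replaced by the $R$-function $R+\delta/(x_j-z)$. Varying $\delta$ moves $\tR$ as in (\ref{flow}), with $p(z)=1/[A(x_j-z)]$. By the bounds above, once $|x_j|$ exceeds a fixed constant,
\[
Ax_jF_j'(\delta)=\cL F_j(\delta)+O(1/|x_j|)
\]
uniformly in $\delta$ and $R$. Let $w_j^*$ be an independent copy of $w_j$, and put $\delta_j=w_j^*-w_j$. Exchanging $w_j$ and $w_j^*$ shows that $a_j=\frac12\E[\delta_j(F_j(\delta_j)-F_j(0))\,|\,x]$. Therefore
\begin{equation}\label{aj}
Ax_ja_j=\frac12\,\E\Big[\delta_j^2\int_0^1\cL F_j(\theta\delta_j)\,d\theta\,\Big|\,x\Big]+O(1/|x_j|).
\end{equation}
For the remaining $j$ we have $|a_j|\le s\sup|F|$. So $|x_ja_j|\le C$ for all $j$.

As $|j|\to\infty$ with $\delta$ bounded, $\delta/(x_j-z)\to0$ locally uniformly. The zeros of $R$ are simple, so $\cL F_j(\delta)\to\cL F$ uniformly in bounded $\delta$. The variables $\delta_j^2$ are identically distributed and integrable. We may therefore replace the integral in (\ref{aj}) by $\cL F_j(1-w_j)$, at a cost $o(1)$. Given $x$, this last quantity is independent of $\delta_j$, and it tends to $\cL F$ in probability. Hence $Ax_ja_j\to s^2\E[\cL F\,|\,x]$. The weights in (\ref{first}) tend to zero individually, and their sum $\im S(iL)$ tends to $\pi$ almost surely and in $L^2$. We conclude that
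\begin{equation}\label{lim1}
L\,\E[F\re D(iL)]\to\frac{\pi s^2}A\,\E[\cL F].
\end{equation}

We now use the independence of the $v_k$. By (\ref{pair}) and (\ref{r}),
\[
D=-A/\tR-\alpha-\tS+\tR'/\tR .
\]
Let $\tR_*$, $R_*=-A/\tR_*$ and $D_*$ be obtained by replacing the single width $v$ by $1$. Evaluate all functions at $iL$. Since $HD_*$ does not depend on $v$ and $\E f(v)=0$, integrating over $v$ first gives $\E[FD]=\E[F(D-D_*)]$. We have $\tR-\tR_*=(v-1)/(t-iL)$ and $|\tR_*'/\tR_*|\le1/L$. Hence, on the support of $F$,
\[
D-D_*=\frac{(v-1)RR_*}{A(t-iL)}+O\big(|R|/L^2\big).
\]
There also $|\tR-\tR_*|\le C/L$ and $|\tR_*|\ge\im\tR_*\ge L/(t^2+L^2)$, so $|R_*|\le C|R|$. Both $R$ and $R_*$ tend to $\alpha+i\pi$, and $|R|^2$ is uniformly integrable by (\ref{rigid}). Since $\E F=0$, it follows that
\[
L\,\E[F\re D(iL)]\to\frac{\re[i(\alpha+i\pi)^2]}A\,\E[vF]=-\frac{2\pi\alpha}A\,\E[vF].
\]
Comparison with (\ref{lim1}) proves (\ref{key}). $\square$
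\medskip

The last ingredient is quoted from the literature. A point process satisfies the \emph{canonical DLR equations} with parameter $\beta$ \cite{DHLM} if the following holds for each bounded Borel set $\Lambda$. Given the points $y$ outside $\Lambda$ and the number $n$ of points inside, the inside points have density proportional to
\begin{equation}\label{DLR}
\prod_{i<j}|t_i-t_j|^\beta\prod_{i=1}^n\omega_\Lambda(t_i),\qquad
\omega_\Lambda(t)=\lim_{\ell\to\infty}\prod_{y\notin\Lambda,\ |y|\le\ell}\Big|1-\frac ty\Big|^\beta .
\end{equation}
We use the following theorem of Chabredier and Lebl\'e \cite[Cor.~1.4 and Thm.~1.6]{CL}, which builds on \cite{EHL}. A version under a finite-energy hypothesis was proved earlier by Assiotis \cite{Assiotis}.

\medskip\noindent\emph{Let $\beta>0$. A stationary point process of density one that satisfies the canonical DLR equations, and whose number variance in intervals $I$ of length at least one is at most $C\log^2(2+|I|)$, is $\Sine_\beta$.}

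\medskip\noindent\emph{Proof of Theorem 1.} By Lemma 2, $s=\tilde s$. Suppose first that $s=0$. Then $D=\tD=0$, and (\ref{r}) reads $R'/R=R-2\alpha+A/R$, that is, $R'=(R-\alpha)^2+\pi^2$. Thus $R=\alpha+\pi\tan\pi(z-z_0)$. By stationarity $z_0$ is uniform modulo one, and we are in case (i).

Let $s>0$. Insert (\ref{LF}) in (\ref{key}) and average over $v$. This gives
\begin{equation}\label{sep}
2s^2\,\E[vf'(v)]\;\E[Q(t)H]=-\E[vf(v)]\;\E[s^2H_1+2\alpha H].
\end{equation}
The dependence on $f$ has separated from the dependence on $H$.

We claim that $\E[Q(t)H]\neq0$ for some $H$. Choose $J$ so that, with positive probability, it contains exactly one level $t$, lying in its interior. If the claim failed, we would have $\E[Q(t)\,|\,y,Q(i)]=0$ on this event. Then $Q(t)$ and $Q(i)$ would be uncorrelated given $y$. But with $S^\circ(z)=\tS(z)-1/(t-z)$, their conditional covariance is
\[
s^2{\sum_l}'\frac1{(y_l-t)(y_l-i)}=s^2\,\frac{S^\circ(i)-S^\circ(t)}{i-t}.
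\]
This is nonzero, because $S^\circ(t)$ is real and $\im S^\circ(i)>0$. The claim follows.

With this $H$, Eq.~(\ref{sep}) says that $\E[vf']=\lambda\E[vf]$ whenever $\E f=0$, for a constant $\lambda$. Hence there is a constant $\kappa$ such that $\E[vf'+(\kappa-\lambda v)f]=0$ for all $f\in C_c^\infty(0,\infty)$. The law $\nu$ of $v$ thus satisfies $(v\nu)'=(\kappa-\lambda v)\nu$ as a distribution on $(0,\infty)$. So it has a density proportional to $v^{\kappa-1}e^{-\lambda v}$. It is a probability law with mean one and variance $s^2$, so $\kappa=\lambda=1/s^2$. This is the width law in (ii), with $\beta=2/s^2$.

Now fix $f$ with $\E f=0$ and $\E[vf]\ne0$, and let $J$ and $H$ be arbitrary. Equation (\ref{sep}) becomes
\[
\beta\,\E[(Q(t)+\alpha)H]+\E[H_1]=0 .
\]
Take $\chi(0)=1$, replace $\chi$ by $\chi(\cdot/n)$, and let $n\to\infty$. By (\ref{Qt}), the term containing $d\chi$ stays bounded and tends to zero. The first term converges because $Q(i)\in L^2$, by Lemma 2. Since $\E[Q(t)+\alpha\,|\,y]=S^\circ(t)$, we obtain
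\begin{equation}\label{ibp}
\E\big[(\varphi'(t)-\beta S^\circ(t)\varphi(t))\,G\big]=0 .
\end{equation}
By (\ref{dec}), the function $S^\circ$ depends only on the levels other than $t$. So, given those levels and given that $J$ contains exactly one level, $t$ has a density on $J$ proportional to $\exp(-\beta\int^tS^\circ)$.

To identify this density, let $\Delta(u)$ be the signed number of levels between $0$ and $u$, minus $u$. Almost surely $\Delta(u)=o(|u|)$, by the ergodic theorem, and $\int|\Delta(u)|(1+u^2)^{-1}du<\infty$, by Lemma 2. Partial summation gives, for $\im z>0$,
\[
\lim_{\ell\to\infty}\sum_{|y_k|\le\ell}\frac1{y_k-z}=i\pi+\int\frac{\Delta(u)\,du}{(u-z)^2}.
\]
The right side tends to $i\pi$ as $z\to i\infty$, so by (\ref{dec}) it equals $\tS(z)$. Differences of these sums at two values of $z$ converge absolutely. The convergence therefore extends, locally uniformly, to the real axis away from the poles. Hence the limit in (\ref{DLR}) exists, and $\exp(-\beta\int^tS^\circ)\propto\omega_J(t)$.

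Now let $\Lambda$ be a bounded open interval. Condition on the levels outside it and on the number $n$ inside. Divide the conditional law of $t_1<\dots<t_n$ by the positive function (\ref{DLR}). Consider a box $J_1\times\dots\times J_n$ of disjoint compact subintervals of $\Lambda$ with rational endpoints. By the one-level result, the quotient has all its partial derivatives zero in the interior of the box. These interiors cover the connected set $\{t_1<\dots<t_n\}\subset\Lambda^n$, so the quotient is a constant multiple of Lebesgue measure. This proves (\ref{DLR}) for intervals, and general $\Lambda$ follows by further conditioning.

Lemma 2 supplies the variance bound, so the levels of $\tR$ form $\Sine_\beta$. By symmetry the same conclusions hold for $R$, again with $\beta=2/s^2$. $\square$

\bigskip

For several channels we use the fact that a change of boundary condition in one channel mixes the remaining amplitudes by an orthogonal matrix.

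\medskip\noindent\emph{Proof of Theorem 2.} Take the level density to be one. Each quadratic form $u^\dagger\bR u$ is an $R$-function or a real constant. By the first step of Lemma 1 and polarization, $\bR(iL)$ has a deterministic limit. The rest of that proof then gives, with $\Xi=\E\,\xi_j\xi_j^\dagger$,
\begin{equation}\label{matrix}
\bR(z)=K+\Xi\,S(z)+\sum_j\frac{\xi_j\xi_j^\dagger-\Xi}{x_j-z}.
\end{equation}
A formula of the same kind holds for $\bR^{(1)}$.

Put $R=\bR_{11}$. Choose the overall phases so that $\xi_{j1}=\sqrt{w_j}$, and let $\eta_j\in\F^M$ collect the other components. In (\ref{change}) the poles at the $x_j$ cancel. The new levels are the solutions $y_k$ of $R(y)=1/B$, and the new amplitudes are $\bR(y_k)e_1/\sqrt{R'(y_k)}$. Their first components are real and of fixed sign. Call the remaining components $\eta_k'$.

Let $\cG$ be the $\sigma$-field generated by $R$. By Lemma 1 it is generated by the old levels and widths in channel 1, and also by the new ones. So, given $\cG$, the $\eta_j$ are independent, and the $\eta_k'$ are independent as well. Fix a real linear functional on $\F^M$. Let $X_j$ and $X_k'$ be its values on $\eta_j-\E[\eta_j|\cG]$ and $\eta'_k-\E[\eta'_k|\cG]$. Apply (\ref{matrix}) to the first column of $\bR$, and then to that of $\bR^{(1)}$ for the inverse change $-B$. We get
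\begin{equation}\label{O}
X_k'=\sum_jO_{kj}X_j,\qquad X_j=\sum_kO_{kj}X_k',\qquad O_{kj}=\frac{\sqrt{w_j/R'(y_k)}}{x_j-y_k}.
\end{equation}
The entries $O_{kj}$ are $\cG$-measurable and nonzero. We have $\sum_jO_{kj}^2=1$, since $R'(y_k)=\sum_jw_j/(x_j-y_k)^2$. We also have $\sum_kO_{kj}^2=1$. Indeed, $-1/(R-1/B)$ has widths $1/R'(y_k)$, and its derivative at $x_j$ is $1/w_j$.

For a translation-covariant quantity $b_j\ge0$ write $[b]=\E\sum_{x_j\in[0,1]}b_j$, and similarly for quantities attached to the $y_k$. By stationarity, covariant $b_{kj}\ge0$ satisfy the mass transport identity $[\sum_jb_{kj}]=[\sum_kb_{kj}]$.

Let $c_j$ and $c_k'$ be the variances of $X_j$ and $X'_k$ given $\cG$. Then $c_k'=\sum_jO_{kj}^2c_j$, so $\sqrt{c_k'}\ge\sum_jO_{kj}^2\sqrt{c_j}$, with equality only if all the $c_j$ coincide. Hence $[\sqrt{c'}]\ge[\sqrt c]$. The second relation in (\ref{O}) gives the reverse inequality, and both sides are finite. So all the $c_j$ and $c'_k$ coincide. Each $c_j$ is a fixed function of $w_j$, so their common value is a constant $c$.

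We measure the distance from the Gaussian law by a Fourier metric of Zolotarev type \cite{Zol},
\[
d_j=\sup_{u\ne0}|u|^{-3}\,\big|\E[e^{iuX_j}\,|\,\cG]-e^{-cu^2/2}\big| ,
\]
and define $d_k'$ likewise. The first two moments agree and the third is finite, so $[d]$ and $[d']$ are finite. Telescoping the product of characteristic functions in (\ref{O}) gives $d_k'\le\sum_j|O_{kj}|^3d_j$. Since $\sum_k|O_{kj}|^3<1$, mass transport gives $[d']<[d]$ unless $[d]=0$. The second relation in (\ref{O}) gives $[d]\le[d']$. Hence $d_j=0$ almost surely.

By random phases, $\E[\eta_j|\cG]=0$. So $\eta_j$ is a centered Gaussian vector, independent of $w_j$. Random phases also make its components independent, and circular if $\F=\C$. This proves (a).

For (b), apply (a) in channel 2 to see that $\xi_{j1}$ is Gaussian too. The widths of $\bR_{11}$ then follow a $\chi^2$ law with one degree of freedom if $\F=\R$, and two if $\F=\C$. Theorem 1 applies to $\bR_{11}$, so the levels form $\Sine_1$ or $\Sine_2$, respectively. $\square$

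\bigskip

For a single open channel every $\beta$ survives, and the cross section distinguishes between them. Take $M=1$ and $K=0$ in Theorem 2(a), and suppose that $R=\bR_{11}$ is of type (ii), with mean width $m$. Equation (\ref{sigma}) gives $\sigma\propto|\bR_{01}|^2/(1+\pi^2R^2)$. Given $R$, the element $\bR_{01}(E)$ is Gaussian with variance proportional to $R'(E)$.

By the converse quoted after Theorem 1, the values of $1/R'$ at the solutions of $R=h$ have a gamma law of shape $\beta/2$. By Lemma 1 their mean is $m_h=m/(h^2+\pi^2m^2)$. Changing variables from $E$ to $h$ shows that $R(E)=\pi m\tan(\phi/2)$ with $\phi$ uniform on $(-\pi,\pi)$. It also shows that $1/R'(E)=m_{R(E)}\gamma$, where $\gamma$ is an independent gamma variable of shape $\beta/2+1$ and rate $\beta/2$. The scaled cross section therefore has the law
\begin{equation}\label{one}
q=\frac{\sigma(E)}{\E\sigma}\ \overset{d}{=}\ \frac{|V|^2}{\gamma\,\big(g+\sqrt{g^2-1}\,\cos\phi\big)},\qquad g=\frac12\Big(\pi^2m+\frac1{\pi^2m}\Big).
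\end{equation}
Here $V$ is an independent standard Gaussian in $\F$, and $g=2/T-1$ in terms of the transmission coefficient $T$. For $(\F,\beta)=(\R,1)$ and $(\C,2)$ this is the one-channel distribution of Ref.~\cite{FA}. In general its density decays as $q^{-2-\beta/2}$, so the tail of the cross section measures the level repulsion. For type (i), Eq.~(\ref{one}) holds with $\gamma=1$.

In conclusion, we have classified the stationary ergodic $R$-functions that have independent widths of finite variance for two boundary conditions. They are the $\Sine_\beta$ spectra with $\chi^2_\beta$ widths, and the equally spaced spectrum. With two channels and random signs or phases, the same hypothesis leaves only the GOE and GUE models of photodissociation. We have not shown that any particular chaotic Hamiltonian satisfies the hypothesis. The theorems show that, in this setting, the level statistics conjectured by Bohigas, Giannoni and Schmit \cite{BGS} and the Gaussian amplitudes conjectured by Berry \cite{Berry} would both follow from it.

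\end{document}
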